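\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{hyp}{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\Nyq}{Nyq}
\DeclareMathOperator{\Res}{Res}

\title{Sampling Deep Implicit Neural Representations:\\ A Nyquist Rate for ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many low-pass Fourier coefficients determine an implicit neural representation (INR), that is, a signal given by a neural network evaluated at the spatial coordinates. Existing sampling theorems cover certain networks with one hidden layer. We prove a sampling theorem for ReLU networks of any depth and in any dimension, with no sign, separation or genericity assumptions. Every architecture has a finite Nyquist rate. If the hidden layers have widths $w_1,\dots,w_L$ and the weights have $B$ bits, the rate is at most $w_1\cdots w_L$ times a factor which, for fixed depth and encoding, is polynomial in $B$ and in the logarithms of the widths. For networks acting directly on the coordinates, the rate is at least $w_1\cdots w_L$. For images with Fourier features and arbitrary real weights, its order lies between this product and its square. We also obtain a stability estimate, and uniqueness from polynomial moments and from finitely many tomographic projections.
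\end{abstract}

\section{Introduction}

Implicit neural representations (INRs) model an image or a volume as a function of the spatial coordinates, computed by a multilayer perceptron, often after a Fourier encoding \cite{nerf,tancik}. They are used as priors in inverse problems such as super-resolution, magnetic resonance imaging and computed tomography, where the weights are fitted to the measurements of a single signal. The basic measurement model consists of the Fourier coefficients below a cutoff frequency $K$. The method raises a sampling question: how large must $K$ be so that a network which fits the data is equal to the signal?

This question was posed by Najaf and Ongie \cite{NO24,NO25}, who study networks with one hidden ReLU layer, trained with a generalized weight decay. For Fourier features of bandwidth $K_0$ in dimension $d$, they recover a single neuron from $O(K_0^d)$ samples. For $d=2$ and a restricted encoding with four features, they obtain a result for $s$ neurons with $O(s^2)$ samples. The networks used in practice are deep and, to our knowledge, no sampling theorem is available for two or more hidden layers.

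Several neighboring theories do not apply. The results for random or generic measurements \cite{bora,amir} do not concern a prescribed set of frequencies. The results on finitely many measurements in \cite{AAS} require a compact subset of a differentiable manifold, and the set of networks of a given architecture is neither compact nor smooth. Annihilating filters and moment methods \cite{PBD,OJ,LP} are designed for images whose edges are zero sets of polynomials. The creases of a deep network consist instead of many arcs of different curves, joined at corners.

We work with ReLU networks whose $L$ hidden layers have widths $w_1,\dots,w_L$, and whose input is given either by the coordinates or by Fourier features (Section~\ref{sec:arch}). We call Nyquist rate the smallest cutoff that distinguishes any two such networks.

Our main result (Section~\ref{sec:inj}) is that, for weights of finite precision, the Nyquist rate is at most
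\[
W=w_1\cdots w_L
\]
times a power of the number of bits and of the logarithm of the width. For the coordinate encoding, $W$ is also a lower bound. The exponent of $W$ is one in every dimension, although the number of linear pieces of a network can be of order $W^d$ \cite{montufar}. We also consider unrestricted real weights. In this case we prove that the rate is always finite and that, for images with Fourier features, its order lies between $W$ and $W^2/w_L$. These two bounds agree for one hidden layer. For deeper networks with real weights we do not determine the exact order.

To prove that a low-pass projection does not vanish, we exhibit a band-limited function that has positive scalar product with the signal. For a single monotone nonlinearity, the preactivation is such a function. This argument appears in the recovery of companded signals \cite{LM}, in Chow's theorem \cite{chow}, and in the injectivity of projected activation functions in \cite{CGNN}. For a deep network, there is in general no band-limited function with the right sign. We use the numerator of a rational approximation of the network, built from Newman's approximation of the absolute value \cite{newman} as in \cite{BRS,tel17}. The difficulty is that the denominator varies by factors much larger than the inverse of the approximation error. We overcome it by showing that the denominator is almost monotone in the moduli of the preactivations.

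The same construction gives a stability estimate and exact recovery by training (Section~\ref{sec:stab}). The proofs are collected in Section~\ref{sec:proofs}. Moments and tomographic data are treated in Appendix~\ref{app}.

\section{Architecture of INRs}\label{sec:arch}

\subsection{The networks}

Let $\T^d=(\R/2\pi\Z)^d$, identified with $[-\pi,\pi]^d$ and endowed with the normalized Lebesgue measure. We write $[s]_+=\max(s,0)$, and apply this function to vectors componentwise.

\paragraph{The encoding}
The input layer is a fixed map $\gamma\colon\T^d\to[-1,1]^{w_0}$ of one of the following two types.
\begin{itemize}
\item The \emph{Fourier encoding} of bandwidth $K_0\ge1$ has components $\cos(k\cdot x)$ and $\sin(k\cdot x)$, for $k\in\Z^d$ with $|k|_\infty\le K_0$.
\item The \emph{coordinate encoding} is $\gamma(x)=(|x_1|,\dots,|x_d|)/\pi$. It describes an ordinary network on $[0,1]^d$, extended by even reflection. The Fourier coefficients are then the cosine coefficients of that network. In this case we set $K_0=1$.
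\end{itemize}

\paragraph{The layers}
Fix $L\ge1$ and widths $w_1,\dots,w_L$, and put $w_{L+1}=1$. Given affine maps $T_l\colon\R^{w_{l-1}}\to\R^{w_l}$, the preactivations are
\begin{equation}\label{eq:net}
z_1=T_1\gamma,\qquad z_{l+1}=T_{l+1}[z_l]_+,\quad l=1,\dots,L.
\end{equation}
We denote the components of $z_l$ by $z_{l,i}$. The INR is the continuous function $f=z_{L+1}$ on $\T^d$.

\paragraph{Summing up}
We denote by $\NN$ the set of all functions $f$ obtained in this way with real weights and biases, and we set
\[
W=\prod_{l=1}^Lw_l,\qquad w=\max_{0\le l\le L}w_l.
\]
Note that $d\le w$ and $K_0\le w$.

\subsection{The samples}

Let $\TT_K$ be the space of real trigonometric polynomials with frequencies $|k|_\infty\le K$, and let $P_K$ be the orthogonal projection of $L^2(\T^d)$ onto $\TT_K$. Knowing $P_Kf$ is the same as knowing the $(2K+1)^d$ coefficients $\hat f(k)$ with $|k|_\infty\le K$.

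\begin{defn}
The \emph{Nyquist rate} $\Nyq(\mathcal F)$ of a set $\mathcal F\subset L^2(\T^d)$ is the smallest integer $K$ such that $P_K$ is injective on $\mathcal F$. It is $+\infty$ if there is no such integer.
\end{defn}

The definition concerns functions, so the non-uniqueness of the weights plays no role.

\paragraph{A simple example: one neuron}
If $f=[\tau]_+$ and $g=[\tau']_+$ with $\tau,\tau'\in\TT_{K_0}$, then
\begin{equation}\label{eq:mono}
\langle f-g,\tau-\tau'\rangle\ge\|f-g\|_2^2.
\end{equation}
Thus $P_{K_0}f=P_{K_0}g$ implies $f=g$. Here the band-limited function $\tau-\tau'$ has the sign of $f-g$. No such function exists for the small network $h=\min(\sin x_1,\sin x_2)$. Indeed, a nonzero trigonometric polynomial $\phi$ with $\phi h\ge0$ would vanish to odd order along one half of the circle $\{x_1=0\}$, and to even order along the other half.

\section{Injectivity of low-pass sampling}\label{sec:inj}

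We start with a qualitative statement, which requires no assumptions.

\begin{thm}\label{thm:finite}
For both encodings, and for every dimension, depth and choice of widths, $\Nyq(\NN)<+\infty$.
\end{thm}

\paragraph{Assumptions on the weights}
To identify the rate, we assume that the weights are stored with finite precision. Let $B\ge1$ be an integer.

\begin{hyp}\label{hyp:bits}
All weights and biases in \eqref{eq:net} belong to $2^{-B}\Z\cap[-2^B,2^B]$.
\end{hyp}

Let $\NN_B\subset\NN$ be the set of functions that have a representation satisfying Hypothesis~\ref{hyp:bits}.

\begin{remark}
Every binary fixed-point or floating-point format satisfies Hypothesis~\ref{hyp:bits} for some $B$. The weights may have any signs, and the creases may cross, touch or coincide. Their distance may be exponentially small in $B$, and so far below the resolution $1/K$ given by the next theorem.
\end{remark}

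\paragraph{The sampling theorem}
We can now state the main result.

\begin{thm}\label{thm:main}
Set $\Lambda=C\,d^2L^2\big(B+\log_2(2wL)\big)$, where $C$ is a sufficiently large constant. It is absolute for the coordinate encoding, and depends only on $d$ and $K_0$ for the Fourier encoding.
\begin{enumerate}[label=(\roman*)]
\item For both encodings, $\Nyq(\NN_B)\le\Lambda^{2L+3}\,W$.
\item For the coordinate encoding, $\Nyq(\NN_B)\ge W$ whenever $2^B\ge2w$.
\end{enumerate}
\end{thm}

\begin{proof}[Sketch of the proof]
Let $h\neq0$ be the difference of two networks. Replacing every ReLU with a rational function gives an approximation $\tilde h=\phi/Q$, where $\phi$ and $Q>0$ are trigonometric polynomials of degree at most $\Lambda^{2L+3}W$. The substitute for \eqref{eq:mono} is
\[
\langle h,\phi\rangle\ge\frac12\int_{\{h\ne0\}}Q\,\big(h^2-(h-\tilde h)^2\big).
\]
The right-hand side could be negative if $Q$ were concentrated where $h$ is small but nonzero. However, from such a point we can move to a set on which $h$ is not small, without noticeably decreasing the modulus of any preactivation. Then $Q$ does not decrease noticeably either. The lower bound is given by a sawtooth. The full proof is in Section~\ref{sec:pfmain}.
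\end{proof}

\begin{remark}
Consider the coordinate encoding, with fixed $d$ and $L$, equal widths $w$, and $B$ polylogarithmic in $w$ with $2^B\ge 2w$. Then the Nyquist rate is $w^L$ up to a polylogarithmic factor. The number of parameters is only $O(Lw^2)$, so it does not govern the bandwidth that is needed.
\end{remark}

\paragraph{Images with real weights}
In dimension two we can drop Hypothesis~\ref{hyp:bits}, at the price of a square.

\begin{thm}\label{thm:real}
Let $d=2$ and consider the Fourier encoding. There is $C$, depending only on $K_0$, such that
\[
\Nyq(\NN)\le C^L\,W^2/w_L.
\]
If $w_l\ge4$ for $l=1,\dots,L$, then $\Nyq(\NN)\ge4^{-L}K_0W$.
\end{thm}

In particular, for one hidden layer of width $s$ the Nyquist rate has order exactly $s$. This corresponds to $O(s^2)$ samples, as in \cite[Theorem~2]{NO25}, but holds for every bandwidth $K_0$ and every choice of weights. The notion of recovery in \cite{NO25} is different from ours; see Remark~\ref{rem:decay}.

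\section{Stability of super-resolution with INRs}\label{sec:stab}

Consider the problem of recovering $f\in\NN_B$ from noisy data $y=P_Kf+e$, with $e\in\TT_K$. Training an INR on these data amounts to solving
\begin{equation}\label{eq:train}
\min_{g\in\NN_B}\|P_Kg-y\|_2.
\end{equation}

\begin{thm}\label{thm:stab}
Let $\Lambda$ be as in Theorem~\ref{thm:main}, let $K\ge\Lambda^{2L+3}W$, and set $\Gamma=\Lambda^{2L+5}W$. For all distinct $f,g\in\NN_B$,
\[
\max\big(1,\|f-g\|_\infty\big)\le \exp(\Gamma)\,\|P_Kf-P_Kg\|_2.
\]
Consequently, every solution $g$ of \eqref{eq:train} satisfies $\|f-g\|_\infty\le2\exp(\Gamma)\|e\|_2$, and $g=f$ whenever $2\|e\|_2<\exp(-\Gamma)$.
\end{thm}

The constant is exponentially large. The estimate shows that exact recovery requires only a finite number of digits of each sample, and that this number is nearly linear in $W$.

\begin{remark}[Weight decay]\label{rem:decay}
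In \eqref{eq:train} the architecture is fixed and there is no regularizer. In \cite{NO24,NO25} the trained network may be arbitrarily wide and a penalty on the weights is minimized. With the standard penalty, namely the sum of the squares of the weights and biases, the second formulation cannot recover all networks of a given size at any cutoff.

To see this, take the Fourier encoding and $L=1$, fix $K$, and let
\[
f_\rho=[\sin x_1+\rho]_+-2[\sin x_1]_++[\sin x_1-\rho]_+,\qquad\rho>0.
\]
Choose finitely many neurons whose projections form a basis of the span of the projections of all neurons. Since $\|f_\rho\|_2\le\rho$, they interpolate $P_Kf_\rho$ with output weights $O(\rho)$. After rescaling each neuron, the penalty is $O(\rho)$. On the other hand, the Lipschitz constant of $f_\rho$ is at least $1$, so every representation of $f_\rho$ has a penalty bounded away from zero. Hence $f_\rho$ is not a minimizer for small $\rho$.
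\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:finite}}

We use three known facts.
\begin{enumerate}
\item If $F(a,x)$ is globally subanalytic, that is, definable in $\R_{\rm an}$, and is integrable in $x$ for every $a$, then $a\mapsto\int F(a,x)\,dx$ is definable in $\R_{\rm an,exp}$ \cite{CLR,CM}.
\item The structure $\R_{\rm an,exp}$ is o-minimal \cite{DM}.
\item In an o-minimal structure, the finite members of a definable family of sets have uniformly bounded cardinality \cite[Chapter~3]{vdD}.
\end{enumerate}
Bounding orders of vanishing by means of the third fact is a standard device of o-minimal complex analysis; see \cite{PS}.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
For $f,g\in\NN$, $h=f-g$, $y\in[-\pi,\pi]^d$ and $\zeta\in\mathbb C$ with $|\zeta|<1$, define
\[
u(\zeta)=\int_{\T^d}h(x)\prod_{j=1}^d\frac{1-\zeta^2}{1-2\zeta\cos(x_j-y_j)+\zeta^2}\,dx
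=\sum_{k\in\Z^d}\hat h(k)\,e^{ik\cdot y}\,\zeta^{|k|_1}.
\]
The real and imaginary parts of the integrand are globally subanalytic functions of $x$, $y$, $\zeta$ and the weights, because sine and cosine are evaluated only on a bounded interval. Hence the sets $\{|\zeta|<1/2:u(\zeta)=c\}$ form a definable family, indexed by the weights, by $y$ and by $c\in\mathbb C$. Let $K$ bound the cardinality of its finite members.

Suppose that $h\ne0$ and $P_Kh=0$. For a suitable $y$, the function $u$ is not identically zero. It is holomorphic in the unit disc and has a zero of order at least $K+1$ at the origin. Thus, for small $c\neq0$, the equation $u(\zeta)=c$ has at least $K+1$ distinct solutions with $|\zeta|<1/2$, and only finitely many. This contradicts the choice of $K$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and \ref{thm:stab}}\label{sec:pfmain}

Let $f,g\in\NN_B$ be distinct. Their difference is a network of the form \eqref{eq:net} with widths $2w_l$. Put
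\[
A=2^{B+3}w,\qquad H=(2^BA)^{L+1}.
\]
Each row of each affine map of this network, bias included, has entries in $2^{-B}\Z$ and $\ell^1$ norm at most $A/2$. We divide the $l$-th preactivation by $A^l$. Since the ReLU is positively homogeneous, this gives a network with output
\[
h=A^{-L-1}(f-g)\ne0.
\]
From now on, $T_l$ and $z_l$ refer to this network. It has the following properties.
\begin{enumerate}[label=(N\arabic*)]
\item Each row of $T_l$, bias included, has $\ell^1$ norm at most $1/2$. Hence $T_l$ is $\frac12$-Lipschitz for $|\cdot|_\infty$, and $|z_l|_\infty\le1/2$.
\item If each ReLU is replaced by the identity or by zero, each preactivation becomes an affine function of $\gamma$ whose coefficients belong to $H^{-1}\Z$ and have $\ell^1$ norm at most $1/2$. We call these functions \emph{pieces}.
\end{enumerate}

We need two lemmas. The first records some properties of Newman's approximation.

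\begin{lem}\label{lem:newman}
For every integer $t\ge4$ there are polynomials $p_t$ and $q_t$, with $\deg p_t\le t^2+1$, $\deg q_t\le t^2$ and $q_t>0$ on $\R$, such that:
\begin{enumerate}[label=(\alph*)]
\item $\varrho_t=p_t/q_t$ satisfies $|\varrho_t(s)-[s]_+|\le\frac32e^{-t}$ for $|s|\le1$;
\item if $0<\delta\le\frac12$ and $|s'|\ge(1-\delta)|s|-\delta e^{-t}$, then $q_t(s')\ge e^{-4\delta t^2}q_t(s)$;
\item $q_t(s)\le(2e^t)^{t^2}q_t(s')$ for $s,s'\in[-1,1]$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $N(s)=\prod_{j=0}^{t^2-1}(s+e^{-j/t})$. Newman's theorem \cite{newman} states that
\[
\left||s|-s\,\frac{N(s)-N(-s)}{N(s)+N(-s)}\right|\le3e^{-t},\qquad|s|\le1.
\]
Since $[s]_+=(s+|s|)/2$, this gives (a) with $p_t(s)=sN(s)$ and $q_t(s)=N(s)+N(-s)$.

The polynomial $q=q_t$ is twice the even part of $N$. It has nonnegative coefficients and $q(0)>0$. Therefore $q$ is increasing in $|s|$, we have $q((1-\delta)s)\ge(1-\delta)^{t^2}q(s)$, and $q'(s)/q(s)\le t^2/s$ for $s>0$. For $0\le s\le e^{-t}$ we have $N(-s)>0$, so that
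\[
q'(s)\le2N'(s)\le2t^2e^tN(s)\le 2t^2e^tq(s).
\]
Thus $\log q$ is $2t^2e^t$-Lipschitz on $\R$. Under the assumptions of (b),
\[
q(s')\ge e^{-2\delta t^2}q(|s'|+\delta e^{-t})\ge e^{-2\delta t^2}q((1-\delta)s)\ge e^{-4\delta t^2}q(s).
\]
Finally, (c) follows from $q(1)/q(0)\le N(1)/N(0)=\prod_j(1+e^{j/t})$.
\end{proof}

The second lemma is the only place where the finite precision of the weights is used. For the Fourier encoding, we rely on the following consequence of quantifier elimination \cite[Theorem~14.16]{BPR}.

\medskip\noindent
(QE) \emph{Let $S\subset\R$ be defined by a prenex formula in at most $v$ variables, involving $I$ integer polynomials of degree at most $D$ whose coefficients have at most $\beta$ bits. Then $S$ is defined by sign conditions on univariate integer polynomials whose coefficients have at most $C(v,D)(\beta+\log I)$ bits.}
\medskip

\begin{lem}\label{lem:move}
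There is $\kappa\ge1$, equal to $3d^2$ for the coordinate encoding and depending only on $d$ and $K_0$ for the Fourier encoding, with the following property. Let $1/\delta\ge2$ be an integer and let $\eta=(\delta/H)^\kappa$. For almost every $x$ with $h(x)\ne0$ there is a set $Y\subset\T^d$, of measure at least $\eta$, such that every $y\in Y$ satisfies
\begin{equation}\label{eq:move}
|h(y)|\ge\eta,\qquad|z_{l,i}(y)|\ge(1-\delta)|z_{l,i}(x)|\quad\text{for all }l,i.
\end{equation}
For the coordinate encoding we also have $|\sin y_j|\ge(1-\delta)|\sin x_j|$ for all $j$.
\end{lem}

\begin{proof}
There are finitely many pieces. After discarding a null set, we may assume that every piece that vanishes at $x$ vanishes identically. Freeze each ReLU in its state at $x$, so that each preactivation, including $h$, becomes a piece. Let $\tau_1,\dots,\tau_I$ be the nonzero ones among these pieces, each multiplied by its sign at $x$, and set
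\[
U=\{\tau_1>0,\dots,\tau_I>0\}.
\]
By induction on the layers, on $U$ every preactivation agrees with its piece. Thus, on $\overline U$, each $|z_{l,i}|$ is either zero or one of $\tau_1,\dots,\tau_I$, and $|h|$ is one of $\tau_1,\dots,\tau_I$.

\smallskip\noindent\emph{Coordinate encoding.}
By symmetry we may assume that $x=\pi s$ with $s\in(0,1)^d$, and we work in the variable $s\in[0,1]^d$. Then $\overline U$ is a convex polytope with nonempty interior. By (N2), it is defined by inequalities with integer coefficients of $\ell^1$ norm at most $H$. By Cramer's rule, the coordinates of each vertex have a common denominator not exceeding $H^d$. Choose $d+1$ affinely independent vertices. They span a simplex $\Delta$ of volume at least $H^{-d(d+1)}/d!$.

The function $|h|$ is affine and not identically zero on $\Delta$, so it is at least $H^{-d-1}$ at some vertex. Let $\Delta'$ be the image of $\Delta$ under the dilation of ratio $1/2$ centered at this vertex, and set
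\[
Y=\pi\big((1-\delta)s+\delta\Delta'\big).
\]
The functions $|z_{l,i}|$ and $\sin(\pi s_j)$ are concave and nonnegative on $\overline U$. This gives all the inequalities with the factor $1-\delta$, and also $|h|\ge\delta H^{-d-1}/2\ge\eta$ on $Y$. Since $H\ge4d$, the normalized measure of $Y$ is $(\delta/4)^d\operatorname{vol}\Delta\ge\delta^dH^{-d(d+2)}\ge\eta$.

\smallskip\noindent\emph{Fourier encoding.}
Consider the continuous function
\[
E(x')=\max_{y\in\T^d}\ \min_{1\le i\le I}\big(\tau_i(y)-(1-\delta)\tau_i(x')\big).
\]
It is positive on $\overline U$. Indeed, if $x'\in\overline U$ and $y\in U$ is close enough to $x'$, then $\tau_i(y)>(1-\delta)\tau_i(x')$, both when $\tau_i(x')>0$ and when $\tau_i(x')=0$. By compactness, $E_*=\inf_UE>0$.

The set $(-\infty,E_*]$ consists of the numbers $c$ that satisfy
\[
\forall x'\in U\quad\exists y\in\T^d:\quad\bigwedge_{i=1}^I\ \tau_i(y)-(1-\delta)\tau_i(x')\ge c.
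\]
We write this formula in terms of $c$ and of the sines and cosines of the coordinates of $x'$ and $y$, and we clear denominators. The number of variables and the degrees are bounded in terms of $d$ and $K_0$. By (N2), the coefficients have $O(\log(H/\delta))$ bits, and $I\le H$. By (QE), the boundary point $E_*$ is a root of a nonzero integer polynomial whose coefficients have $O(\log(H/\delta))$ bits. Cauchy's bound for nonzero roots gives $E_*\ge(\delta/H)^{\kappa'}$, with $\kappa'=\kappa'(d,K_0)$.

Let $y_0$ attain the maximum in $E(x)$, and let $Y$ be the cube with center $y_0$ and half-side $E_*/(2dK_0)$. The pieces are $dK_0$-Lipschitz for $|\cdot|_\infty$, so $\tau_i\ge(1-\delta)\tau_i(x)+E_*/2$ on $Y$ for every $i$. In particular $Y\subset U$, and the statement follows for $\kappa$ large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), we construct $\phi\in\TT_n$, with $n\le\Lambda^{2L+3}W$, such that $\langle h,\phi\rangle>0$.

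\paragraph{Step 1: \textit{Choice of the parameters}}
Let $\lambda=B+\lceil\log_2(2wL)\rceil$ and $\delta=2^{-C_1L\lambda}$, where the integer $C_1$ is chosen below. Let $\eta$ be as in Lemma~\ref{lem:move}, and set
\[
t=\lceil\log(10/\eta^2)\rceil\ge4,\qquad t_l=(L+1-l)\,t\quad(0\le l\le L),\qquad m=t_0^2+1.
\]
Let $n_0=K_0$ for the Fourier encoding and $n_0=4t_0m$ for the coordinate encoding. Let $n_l=2w_lm\,n_{l-1}$ and $n=n_L$. Since $\log_2H\le8L\lambda$, there is an absolute constant $C_2$ such that
\begin{equation}\label{eq:n}
t_0\le C_2C_1\kappa L^2\lambda,\qquad n\le K_0(2t_0)^{2L+3}W.
\end{equation}
Using $d,K_0\le w$, we obtain $\log_2\big(4(d+L)n\big)\le C_3L(\lambda+\log C_1)$, where $C_3$ does not depend on $C_1$. It is absolute for the coordinate encoding, and depends only on $d$ and $K_0$ for the Fourier encoding. We can therefore fix $C_1$, with the same dependence, so that
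\begin{equation}\label{eq:delta}
4\delta(d+L)n\le1.
\end{equation}
By \eqref{eq:n}, if the constant in $\Lambda$ is large enough, then
\begin{equation}\label{eq:Lambda}
n\le\Lambda^{2L+3}W,\qquad4t_0(d+L)\le\Lambda^2.
\end{equation}

\paragraph{Step 2: \textit{Approximation of the encoding}}
We construct $\tilde\gamma$ and $Q_0>0$ such that
\begin{equation}\label{eq:enc}
|\tilde\gamma-\gamma|_\infty\le5e^{-t_0},\qquad Q_0\in\TT_{n_0},\qquad Q_0\tilde\gamma_j\in\TT_{n_0}.
\end{equation}
For the Fourier encoding, take $\tilde\gamma=\gamma$ and $Q_0=1$. For the coordinate encoding, observe that $|\sin x_j|-i\cos x_j=e^{i(|x_j|-\pi/2)}$. Hence
\[
\frac{|x_j|}{\pi}=\frac12+\frac2\pi\operatorname{Im}\log(1+\omega),\qquad
\omega=\frac{|\sin x_j|-i\cos x_j-1}{2},\qquad|\omega|\le\frac1{\sqrt2}.
\]
To define $\tilde\gamma_j$, replace $|\sin x_j|$ with $2\varrho_{t_0}(\sin x_j)-\sin x_j$, and replace $\log(1+\omega)$ with its Taylor polynomial of degree $4t_0$. The first replacement moves $\omega$ by at most $\frac32e^{-t_0}$, so it stays in the disc $|\omega|\le3/4$. On this disc, $\log(1+\omega)$ is $4$-Lipschitz and the Taylor remainder is at most $e^{-t_0}$. Thus \eqref{eq:enc} holds with
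\[
Q_0=\prod_{j=1}^dq_{t_0}(\sin x_j)^{4t_0}.
\]

\paragraph{Step 3: \textit{Approximation of the network}}
Define
\[
\tilde z_1=T_1\tilde\gamma,\qquad\tilde z_{l+1}=T_{l+1}\varrho_{t_l}(\tilde z_l),\qquad\tilde h=\tilde z_{L+1}.
\]
We claim that
\begin{equation}\label{eq:err}
|\tilde z_l-z_l|_\infty\le3e^{-t_{l-1}},\qquad|\tilde z_l|_\infty\le1,\qquad l=1,\dots,L+1.
\end{equation}
By (N1), the second inequality follows from the first. The first holds for $l=1$ by \eqref{eq:enc} and (N1). If it holds for $l$, then by Lemma~\ref{lem:newman}(a) the error in the next layer is at most $\frac12\big(\frac32e^{-t_l}+3e^{-t_{l-1}}\big)\le3e^{-t_l}$. This proves the claim.

Next, set
\[
Q_l=\prod_{i=1}^{2w_l}\Big(Q_{l-1}^m\,q_{t_l}(\tilde z_{l,i})\Big)>0,\qquad l=1,\dots,L.
\]
Suppose that $Q_{l-1}$ and all $Q_{l-1}\tilde z_{l,i}$ belong to $\TT_{n_{l-1}}$, as is the case for $l=1$. Since $p_{t_l}$ and $q_{t_l}$ have degree at most $m$, the functions $Q_{l-1}^mp_{t_l}(\tilde z_{l,i})$ and $Q_{l-1}^mq_{t_l}(\tilde z_{l,i})$ belong to $\TT_{mn_{l-1}}$. Hence $Q_l$ and all $Q_l\varrho_{t_l}(\tilde z_{l,i})$ belong to $\TT_{n_l}$, and so do the components of $Q_l\tilde z_{l+1}$. Writing $Q=Q_L$, we conclude that
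\[
\phi=Q\tilde h\in\TT_n.
\]

\paragraph{Step 4: \textit{Almost monotonicity of the denominator}}
The function $Q_l$ is a product of $\nu_l$ factors, each of the form $q_{t_0}(\sin x_j)$ or $q_{t_k}(\tilde z_{k,i})$ with $k\le l$. We have $m\nu_0\le dn_0$ and $\nu_l=2w_l(m\nu_{l-1}+1)$. By induction,
\begin{equation}\label{eq:nu}
m\nu_l\le(d+l)\,n_l.
\end{equation}
Let $x$ and $Y$ be as in Lemma~\ref{lem:move}, and let $y\in Y$. We have $t_{l-1}=t_l+t$ and $6e^{-t}\le\eta^2\le\delta$. Thus \eqref{eq:move} and \eqref{eq:err} give
\[
|\tilde z_{l,i}(y)|\ge(1-\delta)|\tilde z_{l,i}(x)|-6e^{-t_{l-1}}\ge(1-\delta)|\tilde z_{l,i}(x)|-\delta e^{-t_l},\qquad l=1,\dots,L.
\]
By Lemma~\ref{lem:newman}(b), each factor of $Q$ at $y$ is at least $e^{-4\delta m}$ times its value at $x$. For the factors $q_{t_0}(\sin x_j)$, this uses the last assertion of Lemma~\ref{lem:move}. By \eqref{eq:nu} and \eqref{eq:delta},
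\begin{equation}\label{eq:Qmono}
Q(y)\ge e^{-4\delta m\nu_L}Q(x)\ge e^{-1}Q(x),\qquad y\in Y.
\end{equation}

\paragraph{Step 5: \textit{Positivity}}
The open set $\{h\ne0\}$ is nonempty. Let $Q^*$ be the essential supremum of $Q$ on it. By \eqref{eq:move} and \eqref{eq:Qmono}, we have $\int Qh^2\ge e^{-1}\eta^3Q(x)$ for almost every $x$ in this set, so $\int Qh^2\ge e^{-1}\eta^3Q^*$. Moreover, $2h\tilde h\ge h^2-(h-\tilde h)^2$ and $|h-\tilde h|\le3e^{-t}\le\frac3{10}\eta^2$. Therefore
\begin{equation}\label{eq:pos}
\langle h,\phi\rangle=\int_{\{h\ne0\}}Qh\tilde h\ge\frac{Q^*}{2}\Big(e^{-1}\eta^3-\frac9{100}\eta^4\Big)\ge\frac{\eta^3Q^*}{8}>0.
\end{equation}
Hence $P_nh\ne0$, and (i) follows from \eqref{eq:Lambda}.

\paragraph{Step 6: \textit{The lower bound}}
We use the sawtooth construction of \cite{montufar,tel16}. For an integer $k\ge1$ and $s\in[0,1]$, let
\[
Z_k(s)=\operatorname{dist}(ks,2\Z)=[ks]_++2\sum_{j=1}^{k-1}(-1)^j[ks-j]_+.
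\]
Then $Z_{w_L}\circ\dots\circ Z_{w_1}=Z_W$. So $Z_W(|x_1|/\pi)$ is computed by a network with widths $w_l$ and integer weights of modulus at most $2w$. This function is nonconstant, and has period $2\pi/W$ and mean $1/2$. For $K<W$ it has the same projection as the constant $1/2\in\NN_B$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
By Lemma~\ref{lem:newman}(c), \eqref{eq:err} and \eqref{eq:nu},
\[
\|\phi\|_2\le\max Q\le(2e^{t_0})^{m\nu_L}\min Q\le e^{2t_0(d+L)n}\,Q^*.
\]
Since $K\ge n$, we have $\langle h,\phi\rangle\le\|P_Kh\|_2\|\phi\|_2$. Using \eqref{eq:pos}, the inequality $\eta^3/8\ge e^{-2t}$ and \eqref{eq:Lambda}, we obtain
\[
\|P_Kh\|_2\ge e^{-4t_0(d+L)n}\ge \exp(-\Gamma).
\]
The estimate follows because $f-g=A^{L+1}h$, $A\ge1$ and $\|h\|_\infty\le1$. The remaining assertions follow from the fact that every solution $g$ of \eqref{eq:train} satisfies $\|P_Kf-P_Kg\|_2\le2\|e\|_2$.
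\end{proof}

\subsection{Proof of Theorem~\ref{thm:real}}

We first remove the smooth part of the image with a differential operator, and all creases but one with a multiplier, as in the annihilation method of \cite{OJ}. What remains is a signed measure on a curve. On a curve, unlike in the plane, signs can be matched exactly, thanks to the following lemma.

\begin{lem}\label{lem:curve}
For every $r$ there is $D$ with the following property. If $g\ne0$ and $F_1,\dots,F_{r+2}$ are polynomials in $\R[u,v]$ of degree at most $2r$, then there is $p\in\R[u,v]$ of degree at most $D$ such that
\[
\{g=0,\ F_1>0,\dots,F_{r+2}>0\}=\{g=0,\ p>0\}.
\]
\end{lem}

\begin{proof}
The Br\"ocker--Scheiderer theorem \cite[Theorem~6.5.1]{BCR} states that, over any real closed field, a subset of an algebraic set of dimension $k>0$ which is defined by finitely many simultaneous strict inequalities can be defined by $k$ strict inequalities. The set $\{g=0\}$ has dimension one or is finite, and in the latter case interpolation applies. So $p$ exists over every real closed field, with no bound on the degree.

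For each $D$, the non-existence of such a $p$ of degree at most $D$ is a first-order condition on the coefficients of $g,F_1,\dots,F_{r+2}$. These conditions become stronger as $D$ grows. If each of them could be satisfied over $\R$, the compactness theorem would give a real closed field and coefficients satisfying all of them, which is impossible.
\end{proof}

In the rest of this section, $C$ denotes constants depending only on $K_0$.

\begin{prop}\label{prop:plane}
Let $\tau_1,\dots,\tau_M\in\TT_{K_0}$ be nonzero, with $M\ge1$, and let $Z\subset\T^2$ be the union of their zero sets. Let $h\ne0$ be a continuous function that agrees with an element of $\TT_{K_0}$ on each connected component of $\T^2\setminus Z$. Then $P_Kh\ne0$ for $K\ge CM$.
\end{prop}

\begin{proof}
We denote the points of $\T^2$ by $(x,y)$ and set $r=2K_0$. The case $h\in\TT_{K_0}$ is trivial. Otherwise, after possibly exchanging the variables, $\hat h(k)\ne0$ for some $k$ with $|k_2|>K_0$. Then $\LL h\neq0$ as a distribution, where
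\[
\LL=\partial_y\prod_{j=1}^{K_0}(\partial_y^2+j^2).
\]
This operator has order $r+1$ and annihilates $\TT_{K_0}$. After a translation, we may assume that the circle $\{y=\pi\}$ meets $Z$ in finitely many points.

\paragraph{Step 1: \textit{The jumps}}
Let $u=\tan(x/2)$, $v=\tan(y/2)$ and $\Pi=(1+u^2)(1+v^2)$. The elements of $\TT_n$ are the quotients $p/\Pi^n$, where $p$ has degree at most $2n$ in each variable. Let $g_1,\dots,g_s$ be the irreducible factors of the numerators of the $\tau_j$ that involve $v$, listed without proportional repetitions. Then $s\le rM$, and $G_i=g_i/\Pi^{K_0}\in\TT_{K_0}$. The remaining factors vanish on at most $rM$ vertical lines.

Call a point of $Z$ \emph{regular} if $u$ and $v$ are finite, it lies on none of these lines, and exactly one $g_i$ vanishes there, with $\partial_vg_i\ne0$. For all but finitely many $x$, all points of $Z$ above $x$ are regular. Near a regular point, $Z$ is an analytic graph over the $x$ axis. Let $J\in\TT_{K_0}$ be the polynomial that represents $h$ above the graph, minus the one that represents $h$ below it.

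For all but finitely many $x$, the distribution $\LL h(x,\cdot)$ is supported at these points. Its coefficients are linear combinations of the values $\partial_y^cJ$, with $0\le c\le r$. Since $\LL h\ne0$, there is a smallest $a\le r$ such that $\partial_y^aJ\ne0$ at infinitely many regular points. We may assume that infinitely many of them lie on $V=\{g_1=0\}$. For all but finitely many $x$,
\begin{equation}\label{eq:jump}
\LL h(x,\cdot)=\sum_{y:\,(x,y)\in Z}\Big(\partial_y^aJ(x,y)\,\delta_y^{(r-a)}+\text{derivatives of $\delta_y$ of lower order}\Big),
\end{equation}
where $\delta_y$ is the Dirac mass at $y$.

\paragraph{Step 2: \textit{Matching the sign on one curve}}
At the regular points of $V$, set $S=\partial_y^aJ\,(\partial_yG_1)^{r-a}$. Cut the $u$ axis at the vertical lines found above and at the zeros of the resultants
\[
\Res_v(g_1,g_i),\quad2\le i\le s,\qquad\Res_v(g_1,\partial_v^cg_1),\quad1\le c\le\deg_vg_1.
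\]
These resultants are nonzero because $g_1$ is irreducible, so there are at most $CM$ cuts. Over each of the resulting intervals, $V$ consists of at most $r$ graphs made of regular points, and $J$ is a fixed polynomial along each graph. By B\'ezout's theorem, $\partial_y^aJ$ either vanishes on the whole graph or has at most $C$ zeros on it. Cutting at these zeros, we split $V$, up to finitely many points, into at most $CM$ arcs. On each arc $S$ is positive, negative or identically zero, and it is nonzero on at least one arc.

By Thom's lemma \cite[Section~2.5]{BCR}, distinct real roots of a univariate polynomial are distinguished by the signs of its derivatives. Hence each arc $\alpha$ is the subset of $V$ defined by at most two strict inequalities on $u$ and by the signs of the $\partial_v^cg_1$. Lemma~\ref{lem:curve} gives $p_\alpha$, of degree at most $C$, with $\alpha=V\cap\{p_\alpha>0\}$. The polynomial $g_1$ does not divide $p_\alpha$, so $p_\alpha<0$ at all but finitely many points of $V\setminus\alpha$.

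Let $p$ be the product of the polynomials $-p_\alpha$ over the arcs on which $S<0$, and let $\Theta=p/\Pi^{\deg p}\in\TT_{CM}$. Outside a finite subset of $V$, we have $S\Theta>0$ wherever $S\ne0$.

\paragraph{Step 3: \textit{The test function}}
Let
\[
\psi=\Theta\,G_1^{r-a}\prod_{i=2}^sG_i^{r+2}\in\TT_{CM}.
\]
When $\psi(x,\cdot)$ is paired with \eqref{eq:jump}, the points outside $V$ and the terms of lower order give no contribution. Thus, for all but finitely many $x$,
\[
\int_{-\pi}^{\pi}h\,\LL\psi\,dy=(-1)^{r-a+1}(r-a)!\sum_{y:\,(x,y)\in V}S\,\Theta\prod_{i=2}^sG_i^{r+2}.
\]
Since $r+2$ is even, the sum is nonnegative for almost every $x$, and it is positive on an interval. Therefore $\langle h,\LL\psi\rangle\ne0$. As $\LL\psi\in\TT_{CM}$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
We begin with the upper bound. Given a network, define sets $\mathcal P_l\subset(\TT_{K_0})^{w_l}$ as follows. Let $\mathcal P_1=\{z_1\}$. For each $\tau\in\mathcal P_l$, and each strict sign pattern attained by its nonzero components, put into $\mathcal P_{l+1}$ the vector obtained by setting the negative components of $\tau$ to zero and applying $T_{l+1}$. By Warren's theorem \cite{warren}, $k$ polynomials of bounded degree in two variables attain $O(k^2)$ strict sign patterns. Hence $|\mathcal P_{l+1}|\le Cw_l^2|\mathcal P_l|$.

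Let $\tau_1,\dots,\tau_M$ consist of the constant $1$ and of all nonzero components of the elements of $\mathcal P_1,\dots,\mathcal P_L$, for two networks $f\ne g$. Then $M\le C^LW^2/w_L$. By induction on $l$, on each connected component of the complement of their zero sets, $z_l$ agrees with an element of $\mathcal P_l$. So Proposition~\ref{prop:plane} applies to $h=f-g$ and gives the upper bound.

For the lower bound, let $F_n\colon\R^2\to\R^2$ be the map that preserves the radius and sends the angle $\theta$ to $\operatorname{dist}(\theta,\frac{2\pi}n\Z)$. It is continuous, it is linear on each sector between consecutive multiples of $\pi/n$, and its range is the first sector $S_n$. Moreover, $F_{nk}\circ F_n=F_{nk}$.

Let $n=2\lfloor w_1/4\rfloor\ge2$. Since $n$ is even, $F_n$ is even. The even continuous functions that are linear on each sector form a space of dimension $n$. It is spanned by the independent functions $|\ell_1|,\dots,|\ell_n|$, where the $\ell_j$ are linear forms defining the boundaries of the sectors. So $F_n$ is computed by one layer of $2n\le w_1$ neurons.

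Next, for any $n\ge2$, the restriction of $F_{nk}$ to $S_n$ has creases along $k-1$ rays, and both coordinates are nonnegative on $S_n$. It is therefore computed by one layer of $k+1$ neurons. Taking $k=w_l-1$ in the $l$-th layer, for $l\ge2$, we compute $F_N$ with
\[
N=2\lfloor w_1/4\rfloor\prod_{l=2}^L(w_l-1)\ge4^{-L}W.
\]
The second coordinate of $F_N(\cos K_0x_1,\sin K_0x_1)$ is a nonconstant element of $\NN$ with period $2\pi/(NK_0)$. For $K<NK_0$ it has the same projection as a constant function, and constants belong to $\NN$.
\end{proof}

\section{Conclusions}

We have proved that deep ReLU INRs are determined by finitely many low-pass Fourier coefficients. For weights of finite precision and fixed depth, a cutoff equal to the product of the widths is sufficient, up to a factor polynomial in the precision and in the logarithm of the width. For the coordinate encoding, this product is also necessary.

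Some questions remain open. For real weights, our explicit bound is limited to the Fourier encoding in dimension two, and loses a square when $L\ge2$. For the Fourier encoding, the lower bound uses irrational weights, so we do not know whether Theorem~\ref{thm:main}(i) is sharp for that encoding. Finally, our results are worst-case uniqueness statements. They do not provide an efficient algorithm for \eqref{eq:train}, and they do not address the conjecture of \cite{NO24} on training with generalized weight decay.

\appendix
\section{Extensions}\label{app}

Here we use the coordinate encoding and regard the elements of $\NN_B$ as functions of $s\in[0,1]^d$, extended by zero outside the cube. The first part of the next result is an analogue of Chow's theorem for deep ReLU networks. For fixed depth, the degree of the moments is polynomial in the dimension, the width and the precision.

\begin{thm}
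Let $\Lambda$ be as in Theorem~\ref{thm:main} and let $K\ge\Lambda^{2L}W$ be an integer.
\begin{enumerate}[label=(\roman*)]
\item Every element of $\NN_B$ is determined, within $\NN_B$, by its moments $\int f(s)\,s^\alpha\,ds$ with $|\alpha|_1\le K$.
\item If $d=2$, it is determined by its Radon projections in any $K+1$ pairwise non-parallel directions.
\end{enumerate}
\end{thm}

\begin{proof}
For (i), repeat the proof of Theorem~\ref{thm:main} with the same $\delta$, $t_l$ and $m$, and with $\TT_n$ replaced by the algebraic polynomials in $s$ of total degree at most $n$. In Step~2, take $\tilde\gamma=\gamma$, $Q_0=1$ and $n_0=1$. This decreases $n$, so \eqref{eq:delta} still holds, and Steps~3--5 are unchanged. We obtain a polynomial $\phi$ of degree at most $(2m)^LW\le\Lambda^{2L}W$ such that $\int h\phi>0$.

For (ii), the projection onto the direction $\theta$ determines $\int f(s)(\theta\cdot s)^j\,ds$ for every $j$. For $j\le K$, the $j$-th powers of $K+1$ pairwise non-proportional linear forms in two variables span the homogeneous polynomials of degree $j$. The projections therefore determine all the moments in (i).
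\end{proof}

\end{document}
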